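# NEGATIVE RESOLVENT WEIGHTS IN ITERATIVE METHODS FOR MAXIMAL MONOTONE OPERATORS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study proximal methods whose step is a fixed affine combination of the identity and finitely many distinct resolvents of one maximal monotone operator. If any resolvent has a negative weight, then the anchored method can converge to a wrong zero in $\mathbb R^3$, and the unanchored method can tend to infinity in $\ell^2$. For two resolvents with weights $1+\varepsilon$ and $-\varepsilon$, where $\varepsilon>0$ is small, linear operators show neither failure. In this case we prove matching upper and lower bounds: the worst growth of an orbit is $k^{\Theta(\varepsilon^2)}$, and the worst limiting error with anchor weights $1/(k+1)$ has order $\varepsilon$. A planar example illustrates the results.

## 1. Introduction

Let $A$ be a maximal monotone operator in a real Hilbert space $H$ whose zero set $\Gamma:=A^{-1}(0)$ is nonempty. We write $J_r=(I+rA)^{-1}$ for its resolvents and $P_\Gamma$ for the metric projection onto $\Gamma$.

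The proximal point method [14] converges weakly to a point of $\Gamma$, and so does its relaxed form [7],
$$x^{k+1}=x^k+\beta(J_rx^k-x^k),\qquad 0<\beta<2. \tag{1.1}$$
The convergence need not be strong [9]. Kamimura and Takahashi [11], Xu [20] and Yao and Noor [21] obtained strong convergence by adding an anchor $u\in H$.

Later, Thuy, Hoai and Hoa [19] proposed steepest-descent methods for variational inequalities over $\Gamma$ that use two resolvents of $A$ in each step. A special case is
$$x^{k+1}=t_ku+(1-t_k-w_k)J_cx^k+w_kJ_{r_k}x^k, \tag{1.2}$$
where $c>0$ is fixed. They proved that $x^k\to P_\Gamma u$ for every positive sequence $\{r_k\}$ under the conditions

(C1) $t_k\in(0,1)$, $t_k\to0$ and $\sum_k t_k=\infty$;

(C2) $w_k\in[a,b]\subset(0,1)$.

Thus the parameters $r_k$ are free. For a related scheme without the fixed resolvent, Sulaver [16] recently determined how fast $r_k$ may vanish. Our concern is the restriction on the weights.

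Negative weights are natural here. The identity has one in (1.1) when $\beta>1$, and Richardson extrapolation in a regularization parameter depends on them [1]. Consider
$$T_\varepsilon=(1+\varepsilon)J_c-\varepsilon J_r,\qquad r\ne c,\quad \varepsilon>0. \tag{1.3}$$
For small $\varepsilon$ and every *linear* $A$, this mapping is nonexpansive and its fixed point set is $\Gamma$ (see Remark 3.7). This leads to two questions.

(1) *Can a resolvent be given a negative weight, at least a small one?*

(2) *If not, how large is the resulting failure?*

We treat the first question for any number of resolvents. Let $r_1,\dots,r_m$ be distinct positive numbers, let $\beta_1,\dots,\beta_m$ be nonzero real numbers, and put
$$T=I+\sum_{j=1}^m\beta_j(J_{r_j}-I). \tag{1.4}$$
We consider the orbits $x^{k+1}=Tx^k$ and the anchored method
$$x^{k+1}=t_ku+(1-t_k)Tx^k. \tag{1.5}$$

The answer to (1) is negative. If some $\beta_j<0$, then (1.5) with $t_k=1/(k+1)$ can converge to a zero other than $P_\Gamma u$ (Theorem 3.1). Moreover, an orbit in $\ell^2$ can grow like a power of $k$, even for a Lipschitz continuous $A$ (Theorem 3.3). This determines all admissible weights in (1.4), and it shows that the interval in (C2) cannot reach outside $[0,1]$.

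Theorem 3.6 answers (2) for $T_\varepsilon$ with small $\varepsilon$, up to constants depending only on $r/c$.

- The worst growth of an orbit is $k^{\Theta(\varepsilon^2)}$, although its residual $\|x^k-J_cx^k\|$ is always $O(k^{-1/2+O(\varepsilon^2)})$.
- For $t_k=\vartheta/(k+k_0)$ with $k_0$ large, the threshold value of $\vartheta$ that guarantees boundedness of (1.5) has order $\varepsilon^2$.
- For $t_k=1/(k+1)$, the worst value of $\limsup_k\|x^k-P_\Gamma u\|$ has order $\varepsilon\|u-P_\Gamma u\|$.

The closest earlier results that we know concern Runge–Kutta methods, since (1.4) is one step of such a method for $\dot x\in-Ax$. Burrage and Butcher [4] and Crouzeix [6] gave an algebraic criterion for a step to be nonexpansive. It requires nonnegative weights, and Hundsdorfer and Spijker [10] proved its necessity for irreducible methods. Failure of nonexpansiveness in one step does not decide the behaviour of a whole orbit of a single operator. If each resolvent could use its own operator, a negative weight would give exponential growth at once. Theorem 3.6 rules this out for $T_\varepsilon$ with small $\varepsilon$ and one operator. A related classification, for splitting methods with one resolvent of each of two operators, is due to Ryu [15].

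Three ideas in our proofs are borrowed. We let a different scalar act at each stage, as in [4]. We define an operator along an orbit and extend it by Kirszbraun's theorem, as in [8]. Our upper bounds perturb the argument behind the $O(k^{-1/2})$ residual estimate of Brézis and Lions [3].

Section 2 collects known facts, Section 3 contains the results and their proofs, and Section 4 gives a numerical example.

## 2. Preliminaries

We use the following facts from [2]. Each $J_r$ is firmly nonexpansive on $H$, and $\mathrm{Fix}(J_r)=\Gamma$. A convex combination of resolvents of $A$ has the same two properties. A continuous monotone operator defined on all of $H$ is maximal monotone. If $\{x^k\}$ is bounded and $x^k-J_cx^k\to0$, then its weak cluster points lie in $\Gamma$, and hence
$$\limsup_{k\to\infty}\langle u-P_\Gamma u,\,x^k-P_\Gamma u\rangle\le0. \tag{2.1}$$

A mapping $G$ is called *cocoercive* if $\langle Gx-Gy,x-y\rangle\ge\alpha\|Gx-Gy\|^2$ on its domain for some $\alpha>0$. This means that $I-2\alpha G$ is nonexpansive.

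**Lemma 2.1.** ([12]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. Consequently, a cocoercive mapping has a cocoercive extension to $H$.*

**Lemma 2.2.** ([20]) *Let $a_k\ge0$ and $a_{k+1}\le(1-b_k)a_k+b_kc_k$ for all large $k$, where $\{b_k\}$ satisfies (C1). If $\bar c\ge0$ and $\limsup_k c_k\le\bar c$, then $\limsup_k a_k\le\bar c$.*

The lemma is usually stated for $\bar c=0$. The general case follows by applying it to $\max\{a_k-\bar c,0\}$.

**Proposition 2.3.** ([5, 17]) *Let $S:H\to H$ be nonexpansive with a fixed point, and let $T=(1-\alpha)I+\alpha S$ with $0<\alpha<1$. Under (C1), the sequence (1.5) converges strongly to $P_{\mathrm{Fix}(S)}u$.*

For the mapping (1.4), we put
$$h_j=\beta_jr_j,\qquad h=\sum_{j=1}^m h_j.$$
If $A$ is single-valued, then
$$Tx=x-\sum_{j=1}^m h_jAJ_{r_j}x. \tag{2.2}$$
The parameters $r_j$ are not ordered, so a negative weight may always be called $\beta_1$.

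## 3. Main results

We begin with convergence to a wrong zero.

**Theorem 3.1.** *Let $\beta_1<0$. There are a convex, continuously differentiable, piecewise quadratic function $f$ on $\mathbb R^3$ and points $u,x^1$ with the following property. For $A=\nabla f$ and $t_k=1/(k+1)$, method (1.5) gives $x^k=x^1/k\to0\in\Gamma$, whereas $P_\Gamma u\ne0$.*

*Proof.* Put
$$L(x)=2(1+r_1)^2x_1-(1+2r_1)^2x_2+x_3,\qquad f(x)=\tfrac12x_1^2+x_2^2+\tfrac12\max\{L(x),0\}^2.$$
Then $\Gamma=\{(0,0,s):s\le0\}$. On the half-space $\{L\le0\}$, the operator $A$ coincides with $B=\mathrm{diag}(1,2,0)$.

For $x^1=(1,1,\xi)$, let
$$\varphi(r):=L\big((I+rB)^{-1}x^1\big)=\frac{2(1+r_1)^2}{1+r}-\frac{(1+2r_1)^2}{1+2r}+\xi.$$
The derivative $\varphi'(r)$ has the sign of $r_1-r$. We can therefore choose $\xi$ so that $\varphi(r_1)>0>\varphi(r_j)$ for all $j\ne1$.

For $j\ne1$, it follows that $J_{r_j}x^1=(I+r_jB)^{-1}x^1$, so the third coordinate of $AJ_{r_j}x^1$ vanishes. On the other hand, $L(J_{r_1}x^1)>0$. Indeed, otherwise $J_{r_1}x^1=(I+r_1B)^{-1}x^1$, which contradicts $\varphi(r_1)>0$.

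Take $u=x^1-Tx^1$. By (2.2), its third coordinate is $h_1L(J_{r_1}x^1)<0$. Hence
$$\|P_\Gamma u\|=|h_1|\,L(J_{r_1}x^1)>0. \tag{3.1}$$
Since $A$ is positively homogeneous, so is $T$. Thus $x^k=x^1/k$ implies $x^{k+1}=(u+Tx^1)/(k+1)=x^1/(k+1)$. $\square$

The construction of an unbounded orbit needs the following choice of parameters.

**Lemma 3.2.** *Let $\beta_1<0<h$. There are $\lambda,\sigma>0$ and real numbers $a_j,\Lambda_j$ such that, for all $j,j'$,*
$$h\sigma=\sum_{l=1}^m h_l(a_l+r_l)-\frac{h^2}2,\qquad \Lambda_j=r_j(a_j-\sigma)+\frac{r_j^2}2, \tag{3.2}$$
$$a_j>\lambda\sigma^2,\qquad a_j-a_{j'}=\lambda(\Lambda_{j'}-\Lambda_j). \tag{3.3}$$
*Moreover, if $j\ne j'$, then $\Lambda_j\ne\Lambda_{j'}$ or $r_j-r_{j'}\notin h\mathbb Z$.*

*Proof.* For small $\lambda>0$, put
$$d_j=\frac{d-\lambda r_j^2/2}{1+\lambda r_j},\qquad \Lambda_j=r_jd_j+\frac{r_j^2}2,$$
where $d$ is determined by
$$\sum_l h_l(d_l+r_l)=h^2/2. \tag{3.4}$$
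The coefficient of $d$ in (3.4) tends to $h>0$ as $\lambda\to0$. So the $d_j$ are well defined and bounded for small $\lambda$. Fix $\sigma$ larger than $1$ plus a bound for the $|d_j|$, and put $a_j=\sigma+d_j$. Since $d_j+\lambda\Lambda_j=d$, both (3.2) and (3.3) hold for all small $\lambda$.

Suppose that $\Lambda_j=\Lambda_{j'}$ with $j\ne j'$. Then $d_j=d_{j'}=-(r_j+r_{j'})/2$ and $\Lambda_j=-r_jr_{j'}/2$. Consequently,
$$d_l-d_j=-\frac{\lambda(r_l-r_j)(r_l-r_{j'})}{2(1+\lambda r_l)}$$
for every $l$, and (3.4) becomes
$$\sum_l h_l(2r_l-r_j-r_{j'})-h^2=\sum_{l\ne j,j'}h_l(r_l-r_j)(r_l-r_{j'})\frac{\lambda}{1+\lambda r_l}.$$
If $m\ge3$, the right side is a nonconstant rational function of $\lambda$. It then suffices to avoid finitely many values of $\lambda$. If $m=2$, the equation reads
$$(h_1-h_2)(r_1-r_2)=h^2. \tag{3.5}$$
Here $h_1<0<h_2$, so $|h_1-h_2|>h$. Therefore $0<|r_1-r_2|<h$, and $r_1-r_2\notin h\mathbb Z$. $\square$

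**Theorem 3.3.** *Let $\beta_1<0$. There are $\gamma\in(0,1)$ and an integer $k_0\ge1$ with the following property. For every sequence with $0\le t_k\le\gamma/(k+k_0)$, there are a monotone Lipschitz continuous operator $A:\ell^2\to\ell^2$ with $A0=0$ and a point $x^1$ such that method (1.5) with $u=0$ satisfies*
$$\|x^k\|\ge k^{\gamma/4}\quad\text{for all }k\ge1.$$
*In particular, the choice $t_k\equiv0$ gives an unbounded orbit of $T$.*

*Proof.* We regard complex Hilbert spaces as real ones. Replacing $A$ by $sA(\cdot/s)$ and $x^1$ by $sx^1$, with $s>0$, multiplies all iterates by $s$. So it suffices to prove the bound up to a positive factor.

Suppose first that $h\le0$. If $A$ is multiplication by $z$ with $\operatorname{Re}z\ge0$, then $T$ is multiplication by
$$R(z)=1-\sum_j\frac{h_jz}{1+r_jz}=1+\alpha z^n+O(z^{n+1}),$$
for some real $\alpha\ne0$ and $n\ge1$. If $\alpha>0$, take a small $z>0$. If $\alpha<0$, then $n\ge2$, and we take a small $z$ with argument $\pi/n$. In both cases $|R(z)|>1$, and the iterates grow exponentially when $\gamma$ is small.

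From now on, let $h>0$. Take the numbers of Lemma 3.2 and put $b=h\sigma$. The orbit will be a superposition of slowly damped rotations. We add extra damping only at the points $J_{r_1}x^k$, and the negative weight turns it into growth.

*Step 1. Construction of the orbit.* Let $0<\gamma\le1/3$. We shift the index, so that $k\ge k_1:=k_0+1$ and $0\le t_k\le\gamma/k$. Put
$$H=L^2\big((0,\omega_0),\,\omega^{3\gamma-1}d\omega;\ \mathbb C\big),$$
which is isometric to $\ell^2$. The numbers $\gamma$, $\omega_0$ and $k_1$ will be fixed in this order. Constants in $O(\cdot)$, and those denoted by $C$, may depend on $\gamma$ and the data of Lemma 3.2. They do not depend on $\omega$, $k_1$, $\{t_k\}$ or the iteration indices.

Define $g_{jk}=0$ for $j\ne1$, and define $g_{1k}$ by
$$(1-t_k)\Big(1+\frac{|h_1|g_{1k}}{1+r_1g_{1k}}\Big)=\Big(1+\frac1k\Big)^\gamma.$$
For large $k_1$ this is possible, and
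$$0\le g_{jk}\le\bar g/k,\qquad \bar g:=3\gamma/|h_1|. \tag{3.6}$$
Put
$$z_{jk}(\omega)=\mathrm i\omega+a_j\omega^2+g_{jk},\qquad \rho_k=(1-t_k)\Big(1-\sum_j\frac{h_jz_{jk}}{1+r_jz_{jk}}\Big).$$
Starting from $x^{k_1}=k_1^\gamma\exp(-k_1h(\mathrm i\omega+\sigma\omega^2))$, define
$$x^{k+1}=\rho_kx^k,\qquad y_j^k=\frac{x^k}{1+r_jz_{jk}},\qquad w_j^k=(a_j\omega^2+g_{jk})y_j^k. \tag{3.7}$$
Our aim is to find a monotone $A$ with $Ay_j^k=z_{jk}y_j^k$.

We have $\rho_k(0)=(1+1/k)^\gamma$. For small $\omega$ and large $k$, Taylor's formula and (3.2) give
$$\begin{aligned}
\log\frac{\rho_k(\omega)}{\rho_k(0)}&=-h(\mathrm i\omega+\sigma\omega^2)+O(\omega^3+\omega/k),\\
\log\frac{1+r_jz_{jk}(\omega)}{1+r_jg_{jk}}&=r_j(\mathrm i\omega+\sigma\omega^2)+\Lambda_j\omega^2+O(\omega^3+\omega/k).
\end{aligned} \tag{3.8}$$
Summation yields
$$y_j^k(\omega)=k^\gamma\exp\big(-\mathrm ihk\omega-bk\omega^2+O(k\omega^3+\omega\log k+1/k)\big). \tag{3.9}$$
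Choose $\omega_0$ so small that the cubic error is at most $bk\omega^2/4$. Since $C\omega\log k\le bk\omega^2/4+O(1)$, we obtain
$$|y_j^k(\omega)|\le Ck^\gamma e^{-bk\omega^2/2}. \tag{3.10}$$

For $\nu\ge0$, write
$$[y,y']_\nu=\operatorname{Re}\int_0^{\omega_0}y\,\overline{y'}\,\omega^{\nu+3\gamma-1}d\omega,\qquad [y]_\nu=[y,y]_\nu,\qquad M_\nu=\int_0^\infty s^{\nu+3\gamma-1}e^{-2bs^2}ds.$$
The substitution $\omega=s/\sqrt k$ and dominated convergence show that, as $k\to\infty$,
$$[y_j^k]_\nu\sim M_\nu k^{(\gamma-\nu)/2},\qquad \|x^k\|^2\sim M_0k^{\gamma/2}. \tag{3.11}$$
Put $E_k=k^{\gamma/2-2}$. By (3.6) and (3.10),
$$\|w_j^k\|^2\le CE_k. \tag{3.12}$$

*Step 2. Monotonicity.* Consider two pairs $(j,k)\ne(j',l)$ with $l\ge k\ge k_1$. Put
$$y=y_j^k,\quad y'=y_{j'}^l,\quad n=l-k,\quad \tau=nh+r_{j'}-r_j,\quad \Delta=\Lambda_{j'}-\Lambda_j.$$
By Lemma 3.2, $(\tau,\Delta)\ne(0,0)$. Also, $\tau/n\to h$ as $n\to\infty$, and $M_4$ is bounded away from zero for $0<\gamma\le1/3$. So there is $\kappa>0$, independent of $\gamma$ and of the pairs, such that
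$$\tfrac12\lambda M_4(\sigma^2\tau^2+\Delta^2)\ge3\kappa(n+1)^2. \tag{3.13}$$
We claim that, if $\gamma$ is small and then $k_1$ is large, all admissible $\{t_k\}$ and all such pairs satisfy
$$\mathcal M:=\langle w_j^k-w_{j'}^l,\,y-y'\rangle\ge\kappa E_k. \tag{3.14}$$
By (3.7),
$$\mathcal M=a_j[y,y-y']_2+a_{j'}[y',y'-y]_2+g_{jk}[y,y-y']_0+g_{j'l}[y',y'-y]_0. \tag{3.15}$$
Suppose that (3.14) fails for arbitrarily large $k_1$. Then there is a sequence of violations with $k\to\infty$. After passing to a subsequence, we are in one of three cases.

*Case 1: $n/\sqrt k\to0$.* Put $\chi=k\log(y'(0)/y(0))$. By (3.6), $|\chi|\le n\gamma+r_1\bar g$. By (3.8), at $\omega=s/\sqrt k$ we have $y'=e^\zeta y$, where
$$\zeta=-\frac{\mathrm i\tau s}{\sqrt k}+\frac{\chi-(\sigma\tau+\Delta)s^2}{k}+O\Big(\frac{(n+1)(s+s^3)}{k^{3/2}}\Big).$$
For fixed $s$, we have $\zeta\to0$. Moreover,
$$|y-y'|\le|\zeta|\max\{|y|,|y'|\},\qquad \big||y|^2-|y'|^2\big|\le2|\operatorname{Re}\zeta|\max\{|y|,|y'|\}^2.$$
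Together with (3.10), these bounds justify dominated convergence after division by $(n+1)^2$ and $n+1$, respectively. We obtain
$$\begin{aligned}
[y-y']_2&=E_k\big(\tau^2M_4+o((n+1)^2)\big),\\
[y]_2-[y']_2&=2E_k\big((\sigma\tau+\Delta)M_4-\chi M_2+o(n+1)\big),\\
[y]_0-[y']_0&=2kE_k\big((\sigma\tau+\Delta)M_2-\chi M_0+o(n+1)\big).
\end{aligned}$$
Apply to both halves of (3.15) the identity
$$a[y,y-y']_\nu+a'[y',y'-y]_\nu=\frac{a+a'}2[y-y']_\nu+\frac{a-a'}2\big([y]_\nu-[y']_\nu\big).$$
Using (3.3) and (3.6), and dropping the nonnegative multiple of $[y-y']_0$, we get
$$\begin{aligned}
\frac{\mathcal M}{E_k}\ge{}&\lambda M_4(\sigma^2\tau^2+\sigma\tau\Delta+\Delta^2)\\
&-\Big(\lambda|\Delta\chi|M_2+\bar g|\sigma\tau+\Delta|M_2+\bar g|\chi|M_0\Big)-o((n+1)^2).
\end{aligned} \tag{3.16}$$
The first term is at least $3\kappa(n+1)^2$ by (3.13).

The numbers $M_2$ and $\gamma M_0$ are bounded for $0<\gamma\le1/3$. So the large bracket in (3.16) is at most a constant times $(n+1)(\gamma+\bar g+\bar g^2/\gamma)$. By (3.6), it is at most $C_0(n+1)\gamma/h_1^2$, with $C_0$ independent of $\gamma$. We now specify that $\gamma$ is any number with
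$$0<\gamma\le\min\{1/3,\ \kappa h_1^2/C_0\}. \tag{3.17}$$
Then $\mathcal M/E_k\ge(2\kappa-o(1))(n+1)^2$, a contradiction.

*Case 2: $n/\sqrt k\to\xi\in(0,\infty]$ and $l/k$ has a finite limit.* Let $\nu\in\{0,2\}$, and divide $[y]_\nu$, $[y']_\nu$ and $[y,y']_\nu$ by $k^{(\gamma-\nu)/2}$. We use (3.9) and (3.10) to pass to the limit.

If $\xi<\infty$, then $l/k\to1$. The first two quotients tend to $M_\nu$, and the third tends to
$$\int_0^\infty s^{\nu+3\gamma-1}e^{-2bs^2}\cos(h\xi s)\,ds<M_\nu.$$
If $\xi=\infty$, the first two quotients have positive limits, and the third tends to $0$ by the Riemann–Lebesgue lemma.

In either event, all four terms in (3.15) are eventually nonnegative, and the first is at least a positive multiple of $kE_k$. So $\mathcal M/E_k\to\infty$, a contradiction.

*Case 3: $l/k\to\infty$.* By (3.10) and (3.11), for $\nu\in\{0,2\}$,
$$|[y,y']_\nu|\le C(kl)^\gamma l^{-(\nu+3\gamma)/2}\le C(k/l)^{(\gamma+\nu)/2}[y]_\nu=o([y]_\nu).$$
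Also $[y']_0\ge[y]_0$ eventually, by (3.11). Thus the last two terms in (3.15) are eventually nonnegative, and the sum of the first two is at least $(a_j-o(1))[y]_2$. Again $\mathcal M/E_k\to\infty$. This proves (3.14).

*Step 3. Extension.* The points $y_j^k$ are nonzero, and they are distinct by (3.14). Define $Gy_j^k=w_j^k$ and $G0=0$. Since $E_k$ decreases, (3.12) and (3.14) show that $G$ is cocoercive on $\{y_j^k\}$. It remains so when $0$ is included, because the multipliers $a_j\omega^2+g_{jk}$ are nonnegative and uniformly bounded.

Extend $G$ to $H$ by Lemma 2.1, and put $Ay=\mathrm i\omega y+Gy$. This operator is monotone and Lipschitz continuous, $A0=0$, and $Ay_j^k=z_{jk}y_j^k$. Hence $J_{r_j}x^k=y_j^k$, and (2.2) gives $x^{k+1}=(1-t_k)Tx^k$. No $x^k$ is zero, so the growth estimate follows from (3.11). $\square$

**Corollary 3.4.** *Let $T$ be given by (1.4).*

(i) *All orbits of $T$ are bounded, for every $H$ and every maximal monotone $A$ with a zero, if and only if all $\beta_j>0$ and $\sum_j\beta_j\le2$.*

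(ii) *Method (1.5) converges strongly to $P_\Gamma u$ for all such $H$ and $A$, all $u,x^1$ and all $\{t_k\}$ satisfying (C1), if and only if all $\beta_j>0$ and $\sum_j\beta_j<2$.*

*Proof.* Positivity is necessary by Theorems 3.3 and 3.1. The rest is standard. Let all $\beta_j>0$ and put $\beta=\sum_j\beta_j$. Then $T=(1-\beta/2)I+(\beta/2)S$, where $S=2\sum_j(\beta_j/\beta)J_{r_j}-I$ is nonexpansive and $\mathrm{Fix}(S)=\Gamma$. This proves sufficiency in (i), and Proposition 2.3 proves it in (ii).

Now let $A$ be the normal cone operator of $\{0\}\subset\mathbb R$, so that $T=(1-\beta)I$. If $\beta>2$, nonzero orbits are unbounded, and so is (1.5) with $u=0$ and $x^1\ne0$.

If $\beta=2$, we use oscillating anchor weights (compare [18]). Take $u=1$, $\alpha_k=2+(-1)^k$ and $t_k=\alpha_k/(\alpha_0+\dots+\alpha_k)$. Then (C1) holds, and
$$(-1)^{k+1}x^{k+1}=\frac{-\alpha_0x^1+\sum_{l=1}^k(-1)^{l+1}\alpha_l}{\alpha_0+\dots+\alpha_k}\to-\frac12.$$
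So $\{x^k\}$ does not converge. $\square$

We turn to upper bounds for $T_\varepsilon$. After replacing $A$ by $cA$, we may assume that $c=1$. The next lemma bounds the disagreement between the two resolvents by the decrease of a quantity comparable to the squared residual.

**Lemma 3.5.** *Let $c=1\ne r$ and $n=\lceil2r\rceil$. There are $\varepsilon_1,\eta>0$, depending only on $r$, with the following property. Let $0<\varepsilon\le\varepsilon_1$ and $x^{k+1}=T_\varepsilon x^k+e^k$, with arbitrary $e^k\in H$. Put*
$$v^k=x^k-J_1x^k,\quad \delta^k=\frac{x^k-J_rx^k}{r}-v^k,\quad V_k=\|v^k\|^2,\quad N_k=\sum_{j=0}^n\|e^{k+j}\|^2.$$
*Then there are numbers $W_k$ such that*
$$\tfrac12V_k\le W_k\le2V_k+N_k,\qquad W_{k+1}\le W_k-\eta\|\delta^k\|^2+18N_k. \tag{3.18}$$

*Proof.* All constants below depend only on $r$. Here $h=1+\varepsilon(1-r)$, and we take $\varepsilon_1\le1$ so small that $|h-1|\le\frac12\min\{1,r\}$. Put
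$$y^k=J_1x^k,\qquad d^k=v^{k+1}-v^k,\qquad f^k=\varepsilon r\delta^k+e^k.$$
Then $v^k\in Ay^k$, $v^k+\delta^k\in AJ_rx^k$ and $x^{k+1}=x^k-hv^k+f^k$. Hence
$$J_rx^k-y^k=(1-r)v^k-r\delta^k,\qquad y^{k+1}-y^k=-hv^k-d^k+f^k. \tag{3.19}$$

We apply monotonicity to three pairs of points. For $J_rx^k$ and $y^k$, it gives $r\|\delta^k\|^2\le(1-r)\langle\delta^k,v^k\rangle$. Thus
$$\|\delta^k\|^2\le CV_k,\qquad (r-1)\langle\delta^k,v^k\rangle\le0. \tag{3.20}$$
For $y^{k+1}$ and $y^k$, it gives
$$h(V_k-V_{k+1})\ge(2-h)\|d^k\|^2-2\|d^k\|\|f^k\|\ge\tfrac14\|d^k\|^2-4\|f^k\|^2.$$
Therefore
$$D_k:=V_k-V_{k+1}+9\|f^k\|^2\ge\tfrac16\|d^k\|^2+\|f^k\|^2. \tag{3.21}$$

The third pair is $J_rx^k$ and $y^{k+\nu}$, chosen as follows. If $r>1$, let $\nu=n$ and $Q_k=D_k+\dots+D_{k+n-1}$. If $r<1$, let $k\ge2$, $\nu=-1$ and $Q_k=D_{k-1}$. In both cases $\tau:=\nu h+1-r$ has the sign of $r-1$.

Put $\Sigma=v^{k+\nu}-v^k$. By (3.19) and (3.21),
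$$J_rx^k-y^{k+\nu}=\tau v^k-r\delta^k+\Sigma',\qquad \|\Sigma\|^2+\|\Sigma'\|^2\le CQ_k,$$
for some $\Sigma'\in H$. Monotonicity gives
$$0\le\langle\delta^k-\Sigma,\ \tau v^k-r\delta^k+\Sigma'\rangle.$$
Here $\tau\langle\delta^k,v^k\rangle\le0$ by (3.20), and
$$-2\tau\langle\Sigma,v^k\rangle=\tau(V_k-V_{k+\nu})+\tau\|\Sigma\|^2\le CQ_k.$$
It follows that $r\|\delta^k\|^2\le CQ_k+C\|\delta^k\|\sqrt{Q_k}$, and so
$$\|\delta^k\|^2\le C_1Q_k. \tag{3.22}$$

*Case 1: $r<1$.* Put $W_k=V_k+\alpha\|\delta^k\|^2$. By (3.20), we can fix $\alpha\in(0,1/C_1]$ so that $W_k\le2V_k$. By (3.21) and (3.22),
$$W_{k+1}-W_k\le-\alpha\|\delta^k\|^2+9\|f^k\|^2.$$

*Case 2: $r>1$.* Put
$$U_k=\sum_{j=0}^{n-1}(n-1-j)D_{k+j},\qquad N_k'=\sum_{j=0}^{n-1}\|e^{k+j}\|^2.$$
Then $U_{k+1}-U_k=Q_k-nD_k$. By (3.20), $V_{k+1}+D_k\le C(V_k+\|e^k\|^2)$, and iteration gives $U_k\le C(V_k+N_k')$. Fix $\alpha\in(0,1/n]$ so that $\alpha U_k\le\frac12(V_k+N_k')$, and put $W_k=V_k+N_k'-\alpha U_k$. The first part of (3.18) holds, and (3.22) gives
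$$W_{k+1}-W_k\le-\frac\alpha{C_1}\|\delta^k\|^2+9\|f^k\|^2+\|e^{k+n}\|^2.$$

In both cases, $9\|f^k\|^2\le18\varepsilon^2r^2\|\delta^k\|^2+18\|e^k\|^2$. Decreasing $\varepsilon_1$ completes the proof. $\square$

**Theorem 3.6.** *Let $c\ne r$ be positive. There are $K\ge1$ and $\varepsilon_0\in(0,K^{-1/2}]$, depending only on $r/c$, such that the following holds for $T=T_\varepsilon$ with $0<\varepsilon\le\varepsilon_0$. In (i) and (ii), $A$ is any maximal monotone operator with a zero.*

(i) *Every orbit of $T$ satisfies, for all $p\in\Gamma$ and $k\ge1$,*
$$\|x^k-p\|^2+\frac{k-1}8\|x^k-J_cx^k\|^2\le(\mathrm ek)^{K\varepsilon^2}\|x^1-p\|^2.$$

(ii) *Suppose that (C1) holds and that $0\le t_{k+1}^{-1}-t_k^{-1}\le(K\varepsilon^2)^{-1}$ for all large $k$. Then the sequence (1.5) satisfies*
$$\limsup_{k\to\infty}\|x^k-P_\Gamma u\|\le K\varepsilon\|u-P_\Gamma u\|.$$

(iii) *Theorem 3.3 holds with $\gamma=\varepsilon^2/K$, and the example of Theorem 3.1 can be chosen so that*
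$$\lim_{k\to\infty}\|x^k-P_\Gamma u\|\ge K^{-1}\varepsilon\|u-P_\Gamma u\|.$$

*Proof.* Let $c=1$, and use the notation of Lemma 3.5. Put $q=8\varepsilon^2r^2/\eta$, and take $\varepsilon_0\le\varepsilon_1$ so small that $q\le1$. For $p\in\Gamma$, let $X_k=\|x^k-p\|^2$.

Monotonicity gives $\langle v^k,x^k-p\rangle\ge V_k$. Since $h(2-h)\ge3/4$, we have $\|x^k-hv^k-p\|^2\le X_k-\frac34V_k$. As $Tx^k=x^k-hv^k+\varepsilon r\delta^k$, Young's inequality yields
$$\|Tx^k-p\|^2\le(1+\alpha)X_k-\frac34V_k+\frac{q\eta}{4\alpha}\|\delta^k\|^2,\qquad 0<\alpha\le1. \tag{3.23}$$

(i) Here $N_k=0$. Put $\Phi_k=X_k+\frac{k-1}4W_k$. By (3.18) and (3.23) with $\alpha=q/k$,
$$\Phi_{k+1}\le\Big(1+\frac qk\Big)X_k-\frac34V_k+\frac k4W_k\le\Big(1+\frac qk\Big)\Phi_k.$$
Hence $\Phi_k\le(\mathrm ek)^qX_1$. Since $W_k\ge V_k/2$, this proves (i) whenever $K\ge8r^2/\eta$.

(ii) Take $K\ge32r^2/\eta$, so that $t_k^{-1}-t_{k-1}^{-1}\le1/(4q)$ for large $k$. Put
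$$p=P_\Gamma u,\qquad d=\|u-p\|,\qquad \pi_k=\langle u-p,x^{k+1}-p\rangle,\qquad e^k=t_k(u-Tx^k).$$
Since $\|Tx-p\|\le3\|x-p\|$, we have $\sqrt{X_{k+1}}\le3\sqrt{X_k}+d$ and $\|e^k\|\le t_k(3\sqrt{X_k}+d)$. The sequence $\{t_k\}$ is eventually nonincreasing. Hence, for large $k$,
$$N_k\le Ct_k^2(X_k+d^2),\qquad 2\pi_k\le\tfrac18X_k+74d^2, \tag{3.24}$$
where $C$ depends only on $r$.

Next, $X_{k+1}\le(1-t_k)\|Tx^k-p\|^2+2t_k\pi_k$. Apply (3.23) with $\alpha=t_k/2$. Once $t_k\le1/3$, we get
$$X_{k+1}\le\Big(1-\frac{t_k}2\Big)X_k-\frac12V_k+\frac{q\eta}{2t_k}\|\delta^k\|^2+2t_k\pi_k.$$
Put $\Psi_k=X_k+qW_k/(2t_{k-1})$. By (3.18),
$$\Psi_{k+1}\le\Big(1-\frac{t_k}2\Big)X_k+\Big(\frac q{2t_k}-\frac14\Big)W_k+\Big(\frac{9q}{t_k}+\frac14\Big)N_k+2t_k\pi_k.$$
The assumption on $\{t_k\}$ and the bound $q\le1$ give
$$\frac q{2t_k}-\frac14\le\frac q{2t_{k-1}}-\frac18\le\Big(1-\frac{t_k}4\Big)\frac q{2t_{k-1}}.$$
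Therefore, with $C_2$ depending only on $r$,
$$\Psi_{k+1}\le\Big(1-\frac{t_k}4\Big)\Psi_k+t_k\Big(-\frac14X_k+C_2(q+t_k)(X_k+d^2)+2\pi_k\Big). \tag{3.25}$$

Decrease $\varepsilon_0$ so that $C_2q\le1/16$. Then $C_2(q+t_k)\le1/8$ for large $k$. By (3.24), the last bracket in (3.25) is eventually at most $75d^2$, so $\{\Psi_k\}$ is bounded. Thus $\{x^k\}$ is bounded and $V_k\le4t_{k-1}\Psi_k/q\to0$.

Now (2.1) gives $\limsup_k\pi_k\le0$. The upper limit of the last bracket in (3.25) is therefore at most $C_2qd^2$. Lemma 2.2 yields $\limsup_kX_k\le4C_2qd^2$, which proves (ii) for large $K$.

(iii) Here $r_1=r$, $r_2=1$, $h_1=-\varepsilon r$ and $h_2=1+\varepsilon$. The construction in Lemma 3.2 also makes sense at $\varepsilon=0$, and we fix $\lambda$ and $\sigma$ there. At $\varepsilon=0$, equation (3.5) would read $1-r=1$, so $\Lambda_1\ne\Lambda_2$.

With these $\lambda$ and $\sigma$, the numbers $h$, $a_j$ and $\Lambda_j$ depend continuously on $\varepsilon$. For small $\varepsilon$, they are bounded and satisfy (3.2) and (3.3), while $h$ and $|\Lambda_1-\Lambda_2|$ stay away from zero. Consequently, $\kappa$ in (3.13) and $C_0$ in (3.17) can be chosen independently of $\varepsilon$. So $\gamma=\varepsilon^2/K$ satisfies (3.17) for large $K$.

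In Theorem 3.1, the function $f$ and the point $x^1$ do not depend on $\varepsilon$. By (3.1), the limiting error is $\varepsilon rL(J_rx^1)$, while $\|u-P_\Gamma u\|\le\|u\|\le4\|x^1\|$. This proves the last assertion for large $K$. Finally, we decrease $\varepsilon_0$ so that $\varepsilon_0\le K^{-1/2}$. $\square$

**Remark 3.7.** (1) Let $t_k=\vartheta/(k+k_0)$, with $k_0$ large. By Theorem 3.6, method (1.5) with $T=T_\varepsilon$ is always bounded if $\vartheta\ge K\varepsilon^2$, and it can tend to infinity if $\vartheta\le\varepsilon^2/K$. Part (ii) also covers $t_k=(k+1)^{-a}$ for $0<a\le1$.

(2) Let $[a,b]$, with $a<b$, be any interval not contained in $[0,1]$, and let $r\ne c$. Choose $\beta\in(a,b)\setminus[0,1]$ and put $T=(1-\beta)J_c+\beta J_r$. Then (1.5) is method (1.2) with $r_k\equiv r$ and $w_k=(1-t_k)\beta$. For $t_k=\vartheta/(k+k_0)$ with small $\vartheta>0$, condition (C1) holds and $w_k\in[a,b]$, yet Theorem 3.3 gives divergence. So the convergence theorem of [19] for (1.2) extends to no such interval.

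(3) For linear $A$, we have $T_\varepsilon=R(A)$ with
$$R(z)=\frac{1+(r+\varepsilon(r-c))z}{(1+cz)(1+rz)}.$$
This function has modulus at most $1$ on the right half-plane exactly when
$$(r+\varepsilon(r-c))^2\le c^2+r^2. \tag{3.26}$$
In that case $T_\varepsilon$ is nonexpansive by von Neumann's inequality [13]. Moreover,
$$I-T_\varepsilon=\big(I+\varepsilon(1-r/c)J_r\big)(I-J_c),$$
so $\mathrm{Fix}(T_\varepsilon)=\Gamma$ if $\varepsilon|1-r/c|<1$. Both conditions hold for small $\varepsilon$. Then all orbits are bounded, and (1.5) with $t_k=1/(k+1)$ converges to $P_\Gamma u$ by the mean ergodic theorem.

## 4. An illustrative numerical example

With two resolvents, convergence to a wrong zero can occur in the plane and for an open set of data. Let $A=\nabla f$, where
$$f(x)=\tfrac12x_1^2+\tfrac12\max\{x_2-x_1,0\}^2,\qquad \Gamma=\{(0,s):s\le0\}.$$
Take $c=1$, $r=2$ and $\varepsilon=1/5$. These values satisfy both conditions in Remark 3.7(3). On the open cone $\Omega=\{x:2x_2>x_1,\ 3x_2>x_1\}$, direct calculation gives
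$$J_1=\frac15\begin{pmatrix}2&1\\1&3\end{pmatrix},\qquad J_2=\frac1{11}\begin{pmatrix}3&2\\2&5\end{pmatrix},\qquad T_\varepsilon=M:=\frac1{275}\begin{pmatrix}117&56\\56&173\end{pmatrix}.$$
In particular, $\|M\|\le229/275<1$.

Let $u$ be any anchor with $-u_1/26<u_2<0$. Then
$$z:=(I-M)^{-1}u=\tfrac5{118}(51u_1+28u_2,\ 28u_1+79u_2)$$
belongs to $\Omega$. For $t_k=1/(k+1)$, the points $z^k=kx^k$ satisfy $z^{k+1}=u+T_\varepsilon z^k$. If $x^1$ lies in a disc centred at $z$ and contained in $\Omega$, then $z^k$ stays in that disc and tends to $z$. Hence $x^k\to0$, although $P_\Gamma u=(0,u_2)\ne0$.

For $u=(35.4,-1.18)$ and $x^1=z=(75.1,38.05)$, we have exactly $x^k=z/k$. Table 1 lists the resulting values.

| $k$ | $x_1^k$ | $x_2^k$ | $\Vert x^k-J_1x^k\Vert$ | $\Vert x^k-P_\Gamma u\Vert$ |
|---|---|---|---|---|
| 10 | 7.51 | 3.805 | 3.7451 | 9.0139 |
| 100 | 0.751 | 0.3805 | 0.3745 | 1.7318 |
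| 1000 | 0.0751 | 0.03805 | 0.0375 | 1.2204 |
| 10000 | 0.00751 | 0.003805 | 0.0037 | 1.1838 |

Table 1. Method (1.5) with $T=\frac65J_1-\frac15J_2$

The residual tends to $0$ while the error tends to $1.18$. A stopping test based on the residual would not detect the failure.

## 5. Conclusion

We have determined the fixed affine combinations of resolvents that give bounded orbits, or convergence of the anchored method under (C1), for every maximal monotone operator with a zero. No resolvent may have a negative weight. For two resolvents with weights $1+\varepsilon$ and $-\varepsilon$ and small $\varepsilon$, the worst growth exponent has order $\varepsilon^2$, and the worst limiting error for $t_k=1/(k+1)$ has order $\varepsilon$. We have not determined the best constants. Our unbounded orbits of $T_\varepsilon$ for small $\varepsilon$ are infinite-dimensional, and we do not know whether such orbits exist in finite dimensions.

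## References

[1] F. Bach, *On the effectiveness of Richardson extrapolation in machine learning,* arXiv:2002.02835 (2020).

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces,* 2nd ed., Springer, Cham (2017).

[3] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes,* Israel J. Math., **29** (1978), 329–345.

[4] K. Burrage and J.C. Butcher, *Stability criteria for implicit Runge–Kutta methods,* SIAM J. Numer. Anal., **16** (1979), 46–57.

[5] C.E. Chidume and C.O. Chidume, *Iterative approximation of fixed points of nonexpansive mappings,* J. Math. Anal. Appl., **318** (2006), 288–295.

[6] M. Crouzeix, *Sur la B-stabilité des méthodes de Runge–Kutta,* Numer. Math., **32** (1979), 75–82.

[7] J. Eckstein and D.P. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators,* Math. Program., **55** (1992), 293–318.

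[8] A. Genel and J. Lindenstrauss, *An example concerning fixed points,* Israel J. Math., **22** (1975), 81–86.

[9] O. Güler, *On the convergence of the proximal point algorithm for convex minimization,* SIAM J. Control Optim., **29** (1991), 403–419.

[10] W.H. Hundsdorfer and M.N. Spijker, *A note on B-stability of Runge–Kutta methods,* Numer. Math., **36** (1981), 319–331.

[11] S. Kamimura and W. Takahashi, *Approximating solutions of maximal monotone operators in Hilbert spaces,* J. Approx. Theory, **106** (2000), 226–240.

[12] M.D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen,* Fund. Math., **22** (1934), 77–108.

[13] J. von Neumann, *Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes,* Math. Nachr., **4** (1951), 258–281.

[14] R.T. Rockafellar, *Monotone operators and the proximal point algorithm,* SIAM J. Control Optim., **14** (1976), 877–898.

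[15] E.K. Ryu, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting,* Math. Program., **182** (2020), 233–273.

[16] E. Sulaver, *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations,* arXiv:2612.09454 (2026).

[17] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings,* Proc. Amer. Math. Soc., **135** (2007), 99–106.

[18] T. Suzuki, *Reich's problem concerning Halpern's convergence,* Arch. Math., **92** (2009), 602–613.

[19] N.T.T. Thuy, P.T.T. Hoai and N.T.T. Hoa, *Explicit iterative methods for maximal monotone operators in Hilbert spaces,* Nonlinear Funct. Anal. Appl., **25** (2020).

[20] H.K. Xu, *Iterative algorithms for nonlinear operators,* J. Lond. Math. Soc., **66** (2002), 240–256.

[21] Y. Yao and M.A. Noor, *On convergence criteria of generalized proximal point algorithms,* J. Comput. Appl. Math., **217** (2008), 46–55.
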